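# Breaking the Curse of Dimensionality in Decision-Dependent Contextual Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study contextual stochastic optimization with decision dependency when the decision sets the prices or availability of $d$ products and only a historical log is available. Prescriptions based on local averaging can need a log of size exponential in $d$. We prove that this curse disappears when customers maximize utility, with no parametric assumption on the distribution of their preferences. If each logged price varies given the others, then polynomially many records in $d$ yield a globally $\delta$-optimal decision, even when no logged decision is close to it. We determine the degree of the polynomial up to a constant factor. It is $(\varepsilon/\delta)^2$ under $\varepsilon$-sensitivity, $\Lambda/\delta$ when own-price effects are bounded by $\Lambda$, and $\log(1/\delta)$ when consideration sets have light tails. In the last case the minimax regret from $N$ records is $N^{-\Theta(1/\log d)}$ over a wide range of $N$, and adaptive experiments can improve only the constant in the exponent. The proof extends demand from the log to unseen decisions by analytic continuation.

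**Key words:** contextual optimization, decision dependency, random utility, offline pricing, sample complexity

## 1 Introduction

A firm that sets prices or assortments from data faces the problem

$$\min_{x\in\mathcal X}\ g(x,z)=\mathbb E_{Y\sim D(x,z)}[\,l(x,Y,z)\,].\tag{1}$$

Here $z$ is an observed context, $x$ is a decision with $d$ coordinates, and $l$ is a known loss. The outcome distribution $D(x,z)$ is unknown and changes with the decision. The decision maker (DM) has $N$ past records and cannot run new experiments.

The standard nonparametric approach is the weighted sample average approximation (weighted SAA) of Bertsimas and Kallus (2020), which averages the records that resemble $(x,z)$. The paper *Tackling Decision Dependency in Contextual Stochastic Optimization*, cited below as TDD, uses the same weights to build a contextual gradient. It proposes pricing and assortment planning as applications. Its bounds on the gap to the optimum require convexity and keep an error term proportional to the sensitivity $\varepsilon$ of $D$.

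With many products, a more basic obstacle comes before any choice of optimizer. Suppose each logged price is high or low according to a fair coin. If $N$ is polynomial in $d$, every record differs from the optimal price list in almost half of its coordinates. No record resembles the decision of interest. Can such a log determine a good decision without a parametric demand model?

For general $\varepsilon$-sensitive distributions it cannot. In pricing and assortment planning, however, the outcome is a customer's choice. We show that utility maximization changes the answer, and we determine how much data is needed.

### 1.1 Contributions

**From prediction to decision.** Two random utility models with limited price response that agree on average over the log must agree at every feasible decision (Theorem 1). The logging policy may be unknown and may correlate prices. It only has to leave some randomness in each price given the others.

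**Polynomial sample size for global optimality.** Fitting a random utility model and then optimizing it attains regret $\delta$ with $d^{O(K)}$ records (Theorem 2), where $K$ is listed below for fixed overlap constants. The sample size is nearly linear in the number of features. We need neither convexity nor weak decision dependency. When the logging policy is known, explicit signed weights also repair weighted SAA (Theorem 3).

**Matching lower bounds.** Each exponent is optimal up to a constant factor (Theorems 4 and 5).

| Demand class | Records needed for regret $\delta$ |
|---|---|
| $\varepsilon$-sensitive, no utility maximization | $e^{\Omega(d)}$ |
| Random utility, $\varepsilon$-sensitive | $d^{\Theta(K)}$ with $K=\varepsilon^2/\delta^2$ |
| Random utility, own-price effect at most $\Lambda$ | $d^{\Theta(K)}$ with $K=\Lambda/\delta$ |
| Random utility, light-tailed consideration sets | $d^{\Theta(K)}$ with $K=\log(1/\delta)$, even with adaptive experiments |

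These results concern sample size. We do not give a polynomial-time optimizer. Assortment optimization is NP-hard even for a known distribution over rankings (Aouad et al. 2018).

### 1.2 Applications

**Price-setting newsvendor.** Let a Poisson number of customers with mean $n$ choose among $d$ products priced in $[0,1]$, and let unmet demand be lost. An error of $\delta$ in the choice distribution, measured in total variation, changes expected profit by at most $2n\delta$ for every vector of order quantities. Theorem 1 controls this error at all prices at once. It therefore covers joint pricing and ordering from uncensored demand records.

**Assortment problem.** Give each product two levels, offered and withheld. Our results then show when a nonparametric choice model fitted to past assortments can be trusted on assortments that were never offered. Constraints on the assortment are arbitrary.

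### 1.3 Literature Review

**Models with decision dependency.** Bertsimas and Kallus (2020) prove asymptotic optimality of weighted SAA, and Sun and Yu (2026) also build on nonparametric regression. Proposition 2 shows that no method can avoid exponential sample size under sensitivity alone. The contextual gradient of TDD seeks a stable point in the sense of Perdomo et al. (2020), whereas our target is the optimum. Guarantees polynomial in the number of products are known when the DM can experiment and revenue is concave in demand (Miao and Wang 2024). We assume neither.

**Choice models and offline assortment optimization.** Farias et al. (2013) and van Ryzin and Vulcano (2015) fit distributions over rankings to sales data. Dong et al. (2023) give offline guarantees when the log covers the optimal assortment. Han et al. (2025) need only coverage of its individual items, under the multinomial logit model. Fox et al. (2012) identify mixed logit models from derivatives of choice probabilities. Closest to our question, Chierichetti et al. (2024) show that choice probabilities on all sets of size $O(\sqrt d)$ determine those of an arbitrary random utility model to constant accuracy, and that this size is necessary. We know of no earlier polynomial sample bound for global optimization from a passive log in the classes above.

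**Extrapolation methods.** Low-degree polynomials can be extrapolated to new distributions (Cortez et al. 2022, Kalavasis et al. 2024). Cortez et al. interpolate in the treatment probability, as we do. Our demand functions have degree up to $d$, and extrapolating a low-degree approximation would amplify its error. We instead bound a generating function on a complex disk and apply the three-circles theorem. This idea comes from population recovery (Moitra and Saks 2013, Polyanskiy et al. 2017). Truncating a Taylor series after a change of variable follows Barvinok (2016). Our overlap condition is the unbiasedness condition of Klivans and Meka (2017). The lower bounds use moment matching and planted parities (Feldman et al. 2015). The new ingredient is Proposition 4, which derives a dimension-free bound on a complex disk from utility maximization.

### Organization

Section 2 states the model and introduces the blending polynomial. Section 3 gives the algorithms and their guarantees. Section 4 gives the lower bounds, and Section 5 concludes. All proofs are in the E-Companion.

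### Preliminaries

We write $[d]=\{1,\dots,d\}$ with $d\ge2$, and $\mathrm{TV}$ for total variation distance. The vector $(x_J,x'_{-J})$ equals $x$ on $J\subseteq[d]$ and $x'$ elsewhere. The closed complex disk with diameter $[u,v]\subset\mathbb R$ is $\mathbb D[u,v]$. The letters $C,C'$ denote absolute constants.

## 2 Problem Setting and Blending Polynomial Formulation

### 2.1 Problem Setting and Assumptions

Each product is set to a level in a set $A\subset[0,1]$ of size $m$. The feasible set $\mathcal X\subseteq A^d$ is arbitrary. The outcome $Y\in\{0,1,\dots,d\}$ is the product bought, with $0$ meaning no purchase. Its distribution is $D(x,z)=(D_y(x,z))_{y=0}^d$. The loss takes values in $[0,1]$. The regret of a policy $\pi$ is

$$\mathrm{Reg}(\pi)=\mathbb E\Big[g(\pi(Z),Z)-\min_{x\in\mathcal X}g(x,Z)\Big].$$

The log consists of $N$ independent copies of $(Z,X,Y)$ with $\mathbb P(Y=y\mid X,Z)=D_y(X,Z)$. In particular, there is no hidden confounding. We omit $z$ when it is fixed.

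An *offer* is a pair $(j,a)\in[d]\times A$. A *customer type* is a strict ranking of all offers and the outside option $0$, in which $(j,a)$ precedes $(j,a')$ whenever $a<a'$. Facing $x$, the customer takes the first of $0,(1,x_1),\dots,(d,x_d)$. A *random utility model* (RUM) is the demand function generated by a distribution over types.

**ASSUMPTION 1 (Utility maximization).** *For every $z$, $D(\cdot,z)$ is a RUM.*

Preferences may be arbitrarily correlated across products and need not be linear in price. A withheld product is an offer ranked below $0$.

**ASSUMPTION 2 (One-at-a-time overlap).** *There are $\kappa,\mu\in(0,1]$ such that, for all $j\in[d]$, $a\in A$ and $x\in\mathcal X$,*

$$\mathbb P(X_j=a\mid X_{-j},Z)\ge\kappa,\qquad \mathbb P(X_j\le x_j\mid X_{-j},Z)\ge\mu .$$

The first inequality implies the second with $\mu=\kappa$. We keep both because our exponents depend only on $\mu$. A given decision may have probability as small as $\kappa^d$. Throughout,

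$$Q=8d/\kappa .$$

**ASSUMPTION 3 (Limited response).** *One of the following holds for all $z$, with a constant $\varepsilon$, $\Lambda$ or $W$ that is at least $1$.*

- **(S)** *Sensitivity: $\mathrm{TV}(D(x),D(x'))\le\varepsilon\|x-x'\|_2/\sqrt d$ for all $x,x'\in A^d$.*
- **(E)** *Bounded own-price effect: $D_j(x)\le\Lambda D_j(x')$ whenever $x,x'\in A^d$ differ only in coordinate $j$.*
- **(C)** *Light-tailed consideration: $\mathbb E(1+1/W)^{|\mathcal C|}\le2$, where $\mathcal C$ is the set of products that the customer prefers to $0$ at some level.*

Condition (S) is the sensitivity assumption of TDD for the discrete metric on outcomes. Distance between decisions is scaled to be the root mean square price change. Condition (E) holds whenever own-price semi-elasticities are bounded. We use (S) and (E) only through the following quantity.

**DEFINITION 1 (Leakage).** Let $J$ contain each product independently with probability $\eta$. The leakage of $D$ is

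$$\lambda_D(\eta)=\max_{x,x'\in A^d}\ \mathbb E\sum_{j\in J}D_j(x'_J,x_{-J}).$$

It is the largest share of customers that can be captured by repricing a random $\eta$-fraction of the products.

**PROPOSITION 1.** *Condition (S) implies $\lambda_D(\eta)\le\eta+\varepsilon\sqrt\eta$, and (E) implies $\lambda_D(\eta)\le\Lambda\eta$. Condition (C) holds for every mixed logit model*

$$D_j(x)=\mathbb E\,\frac{w_j(x_j)}{1+\sum_i w_i(x_i)}$$

*whose random weights $w_j(\cdot)\ge0$ are nonincreasing and satisfy $\sum_j\max_a w_j(a)\le W/2$ almost surely. The mixing distribution is otherwise arbitrary.*

### 2.2 Weighted-SAA Estimation

Weighted SAA minimizes $\sum_i w^i(x,z)\,l(x,Y^i,z)$. The nearest-neighbor, kernel, tree and forest weights in TDD are nonnegative and sum to one.

All our negative results use the *two-price setting*. It has no context, $A=\{1/2,1\}$, $\mathcal X=A^d$, and a uniformly distributed log, so $\kappa=\mu=1/2$. The loss is one minus the price paid.

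**PROPOSITION 2 (Curse of dimensionality).** *In the two-price setting the following hold.*

*(a) There is a RUM satisfying (S), (E) and (C) with absolute constants that has the following property. Let each record report the exact distribution $D(X^i)$. With probability at least $1-2Ne^{-d/288}$, every weighted-SAA solution with nonnegative weights summing to one has regret at least $1/8$.*

*(b) Without Assumption 1, every method has expected regret at least $(1-Ne^{-d/8})/16$ on some demand function satisfying (S) with $\varepsilon=4$ and (E) with $\Lambda=3$.*

Thus a successful method must use utility maximization, and it must extrapolate.

### 2.3 Blending Polynomial

We join the log to a target $x\in\mathcal X$ by a path of randomized decisions. Draw $X$ from the logging distribution. Then overwrite each coordinate by that of $x$, independently with probability $t$. We call the result the *$t$-blend*.

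**DEFINITION 2 (Blending polynomial).** For $f:A^d\to\mathbb R$, a target $x\in\mathcal X$ and $t\in\mathbb C$, let

$$\varphi_f(t)=\sum_{J\subseteq[d]}t^{|J|}(1-t)^{d-|J|}\,\mathbb E f(x_J,X_{-J}).$$

For $t\in[0,1]$ this is the mean of $f$ at the $t$-blend. We want $\varphi_f(1)=f(x)$. The log reveals $\varphi_f$ on a disk of radius about $1/d$ around $0$.

**PROPOSITION 3 (Small disk).** *Under Assumption 2, $\varphi_f(t)=\mathbb E[\Psi_x(t;X)f(X)]$, where*

$$\Psi_x(t;X)=\sum_{J\subseteq[d]}t^{|J|}(1-t)^{d-|J|}\frac{\mathbf 1\{X_J=x_J\}}{\mathbb P(X_J=x_J\mid X_{-J})}.$$

*Moreover, $|\Psi_x(t;X)|\le3$ for $|t|\le\kappa/(2d)$.*

For a general bounded $f$, the polynomial can be exponentially large in $d$ away from $[0,1]$. Utility maximization prevents this.

**PROPOSITION 4 (Large disk).** *Let Assumption 2 hold, let $D$ be a RUM, and let $f=\sum_y c_yD_y$ with all $c_y\in[0,1]$.*

*(a) If $0<\eta\le\mu/4$, then for $t\in\mathbb D[-\mu/2,\,1-\eta]$,*

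$$|\varphi_f(t)-\varphi_f(1)|\le\frac{|1-t|^2}{\eta^2}\Big(\lambda_D(\eta)+\frac{4\eta}{\mu}\Big).$$

*(b) Under (C), $|\varphi_f(t)|\le6W$ for $t\in\mathbb D[-\frac1{3W},\,1+\frac1{3W}]$.*

Neither bound depends on $d$. The dimension enters our analysis through the logarithm of the ratio between the radii of the two disks.

## 3 Algorithm Design and Convergence Analysis

### 3.1 Two Prescription Rules

The first rule does not use the logging policy. It needs a model of how preferences depend on the context.

**ASSUMPTION 4 (Random coefficients).** *The context lies in $\mathbb R^p$. A customer with coefficients $\theta\in\mathbb R^{dmp}$ gives utility $\langle\theta_{j,a},z\rangle$ to the offer $(j,a)$ and utility zero to the outside option. Ties follow a fixed order. The distribution of $\theta$ is unknown and does not depend on $(X,Z)$.*

With $z\equiv1$ this allows every RUM. With indicator features it allows a separate RUM for each segment. Let $\mathcal F$ be the set of demand functions satisfying Assumptions 1 and 4 and the chosen condition of Assumption 3. Write $e_y$ for the unit vector of outcome $y$.

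**Algorithm 1 (Fit a RUM, then optimize)**

1. Choose $\hat D\in\mathcal F$ minimizing $\frac1N\sum_i\|e_{Y^i}-\hat D(X^i,Z^i)\|_2^2$ to within $1/N$.
2. Given $z$, output $\hat\pi(z)\in\arg\min_{x\in\mathcal X}\sum_y l(x,y,z)\hat D_y(x,z)$.

The second rule uses a known logging policy and does not need Assumption 4. For $\alpha,\beta,\tau\in(0,1]$ define

$$t(\zeta)=\frac{2\alpha(\tau+\beta)\zeta}{(\tau+\beta+\alpha)-(\tau+\beta-\alpha)\zeta},\qquad \zeta_*=\Big(1+\frac{2\alpha\beta}{\tau(\tau+\alpha+\beta)}\Big)^{-1}.\tag{2}$$

This map sends the closed unit disk onto $\mathbb D[-\alpha,\tau+\beta]$, with $t(0)=0$ and $t(\zeta_*)=\tau$.

**Algorithm 2 (Weighted SAA with signed weights)**

Input: a finite policy class $\Pi$, an order $k$, and $\alpha,\beta,\tau$.

1. For record $i$, form $\Psi_x(\cdot\,;X^i)$ from the logging distribution at $Z^i$.
2. Let $w^i(x)$ be the degree-$k$ Taylor polynomial at $0$ of $\zeta\mapsto\Psi_x(t(\zeta);X^i)$, evaluated at $\zeta_*$.
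3. Output $\hat\pi\in\arg\min_{\pi\in\Pi}\frac1N\sum_i w^i(\pi(Z^i))\,l(\pi(Z^i),Y^i,Z^i)$.

If logged prices are independent given the context, then $\Psi_x$ is a product of $d$ linear factors. Each weight then takes a number of operations polynomial in $d$ and $k$.

### 3.2 Convergence Analysis

#### 3.2.1 From Average Error to Uniform Error

Our main inequality does not depend on how the second model was fitted.

**THEOREM 1 (Transfer inequality).** *Fix a context and let Assumption 2 hold. Let $D$ and $\hat D$ be RUMs, let $\mathcal E=\mathbb E\,\mathrm{TV}(D(X),\hat D(X))$, and let $0<\eta\le\mu/4$.*

*(a) If $\lambda_D(\eta)\le\lambda$ and $\lambda_{\hat D}(\eta)\le\lambda$, then*

$$\max_{x\in\mathcal X}\mathrm{TV}(D(x),\hat D(x))\le18\Big(\lambda+\frac{4\eta}{\mu}\Big)+Q^{9/(\mu\eta)}\,\mathcal E .$$

*(b) If both models satisfy (C), then*

$$\max_{x\in\mathcal X}\mathrm{TV}(D(x),\hat D(x))\le12W\,\mathcal E^{1/(18W^2\log Q)} .$$

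*(c) With no further condition, for every target $x\in\mathcal X$, the two outcome distributions under the $(1-2\eta)$-blend are within $20\,\mathcal E^{\mu\eta/(4\log Q)}$ in total variation.*

*Proof sketch:* The blending polynomial of $D-\hat D$ is at most $3\mathcal E$ on the small disk and is bounded on the large disk. The three-circles theorem interpolates between the two bounds. Under (C), the point $t=1$ is inside the large disk. Otherwise we stop at $t=1-2\eta$ and use leakage for the remaining step.

#### 3.2.2 Sample Size for Global Optimality

**THEOREM 2 (Unknown logging policy).** *Let Assumptions 1–4 hold and let $\delta\in(0,1)$. Put*

$$K=\frac{\varepsilon^2}{\mu^2\delta^2}\ \text{ under (S)},\qquad K=\frac{\Lambda}{\mu^2\delta}\ \text{ under (E)},\qquad K=W^2\log\frac{24W}{\delta}\ \text{ under (C)}.$$

*If $N\ge p\log(2p)\,Q^{CK}$, then Algorithm 1 satisfies $\mathbb E\,\mathrm{Reg}(\hat\pi)\le\delta$.*

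The benchmark is the best feasible decision in each context. In contrast to the bounds of TDD, the sensitivity affects the required sample size and leaves no error floor.

**THEOREM 3 (Arbitrary dependence on the context).** *Under Assumptions 1 and 2, the expected loss of the output of Algorithm 2 exceeds that of the best policy in $\Pi$ by at most*

$$2b_k+12\,Q^k\sqrt{\log(2|\Pi|)/N},$$

*in each of the following cases.*

*(a) The leakage at some $\eta\le\mu/4$ is at most $\lambda$ in every context, $(\alpha,\beta,\tau)=(\mu/2,\eta,1-2\eta)$, and*

$$b_k=4(\lambda+4\eta/\mu)+20\mu^{-1}\eta^{-3}e^{-\mu\eta k/4}.$$

*(b) Condition (C) holds, $(\alpha,\beta,\tau)=(\frac1{3W},\frac1{3W},1)$, and $b_k=108W^3e^{-k/(18W^2)}$.*

Under Assumption 3, the parameters that make $b_k\le\delta$ do not depend on $d$. Without contexts we can take $\Pi=\mathcal X$, so that $\log|\Pi|\le d\log m$. Signed weights therefore succeed with polynomially many records on the instance of Proposition 2(a).

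## 4 Lower Bounds

Both bounds hold in the two-price setting.

**THEOREM 4 (Conditions (S) and (E)).** *Let $0<\delta\le1/25$ and let $k\ge1$ be an integer. There are two RUMs, each satisfying (S) with $\varepsilon=2+66\delta\sqrt k$ and (E) with $\Lambda=4+428\delta k$, such that every method using*

$$N\le\tfrac12\,\big(d/(185k)\big)^{k/2}$$

*records has expected regret greater than $\delta$ on one of them.*

**THEOREM 5 (Condition (C), with experiments).** *Let $d\ge24$ be even and $k\ge3$ be odd. Suppose a method chooses prices adaptively for*

$$N\le\tfrac14\,\big(d/(2k)\big)^{(k-1)/2}$$

*customers and then outputs a decision. Its expected regret exceeds $15^{-k}/55$ on some mixed logit model satisfying (C) with $W=2$.*

To compare with Theorem 2, let $\varepsilon\ge4$, $\Lambda\ge8$ and $W=2$, and let $\delta$ be below a small absolute constant. Choose $k$ as follows:

- Under (S), take $k=\lfloor(\varepsilon/(132\delta))^2\rfloor$.
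- Under (E), take $k=\lfloor\Lambda/(856\delta)\rfloor$.
- Under (C), take the largest odd $k$ with $15^{-k}/55\ge\delta$.

In each case $k=\Theta(K)$. When $k\le\sqrt d/185$, the lower bounds are $d^{\Omega(k)}$. Hence the minimax sample size is $d^{\Theta(K)}$ in this range.

Under (C), equivalently, the minimax regret is $N^{-\Theta(1/\log d)}$ for large even $d$ and $d^{C}\le N\le e^{\sqrt d}$. This holds both for a random log and for the best adaptive experiment.

## 5 Conclusion and Future Directions

When decision dependency comes from utility-maximizing customers with limited response, variation in one price at a time determines demand at all price vectors from polynomially many records. The optimal degree of the polynomial is set by how strongly customers respond.

Three questions remain. First, we do not know whether adaptive experiments reduce the exponents under (S) and (E). Second, our constants are large, and we have not determined the best dependence on $\mu$ and $W$. Third, it would be useful to identify broad subclasses in which the final optimization is also tractable.

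## References

Aouad, A., V. Farias, R. Levi, D. Segev. 2018. The approximability of assortment optimization under ranking preferences. *Operations Research* 66(6).

Barvinok, A. 2016. *Combinatorics and Complexity of Partition Functions*. Springer.

Bertsimas, D., N. Kallus. 2020. From predictive to prescriptive analytics. *Management Science* 66(3).

Chierichetti, F., M. Giacchini, R. Kumar, A. Panconesi, A. Tomkins. 2024. Tight bounds for learning RUMs from small slates. *NeurIPS*.

Cortez, M., M. Eichhorn, C. L. Yu. 2022. Staggered rollout designs enable causal inference under interference without network knowledge. *NeurIPS*.

Dong, J., W. Mo, Z. Qi, C. Shi, E. X. Fang, V. Tarokh. 2023. PASTA: Pessimistic assortment optimization. *ICML*.

Farias, V., S. Jagabathula, D. Shah. 2013. A nonparametric approach to modeling choice with limited data. *Management Science* 59(2).

Feldman, V., W. Perkins, S. Vempala. 2015. On the complexity of random satisfiability problems with planted solutions. *STOC*.

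Fox, J., K. Kim, S. Ryan, P. Bajari. 2012. The random coefficients logit model is identified. *Journal of Econometrics* 166(2).

Han, Y., H. Zhong, M. Lu, J. Blanchet, Z. Zhou. 2025. Learning an optimal assortment policy under observational data. Preprint.

Kalavasis, A., I. Zadik, M. Zampetakis. 2024. Transfer learning beyond bounded density ratios. Preprint.

Klivans, A., R. Meka. 2017. Learning graphical models using multiplicative weights. *FOCS*.

Miao, S., Y. Wang. 2024. Demand balancing in primal-dual optimization for blind network revenue management. arXiv:2404.04467.

Moitra, A., M. Saks. 2013. A polynomial time algorithm for lossy population recovery. *FOCS*.

Perdomo, J., T. Zrnic, C. Mendler-Dünner, M. Hardt. 2020. Performative prediction. *ICML*.

Polyanskiy, Y., A. T. Suresh, Y. Wu. 2017. Sample complexity of population recovery. *COLT*.

Sun, H., X. Yu. 2026. Contextual stochastic optimization with decision-dependent uncertainty via nonparametric learning. arXiv:2607.11714.

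[TDD] Tackling decision dependency in contextual stochastic optimization. Manuscript.

van Ryzin, G., G. Vulcano. 2015. A market discovery algorithm to estimate a general class of nonparametric choice models. *Management Science* 61(2).

# E-Companion

## EC.1 Auxiliary Results

We use three standard facts.

1. *Khintchine's inequality.* For independent uniform signs $\sigma_j$ and $k\ge1$, $\mathbb E|\sum_j a_j\sigma_j|^k\le(k\|a\|_2^2)^{k/2}$.
2. *Two-point bound.* Suppose the regrets of each decision under two models sum to at least $r$, and the two laws of the data are within $s$ in total variation. Then every method has expected regret at least $r(1-s)/2$ under one of the models.
3. *Hadamard's three-circles theorem.* Let $G$ be holomorphic near the closed unit disk, and let $M(r)=\max_{|\zeta|=r}|G(\zeta)|$. For $0<s\le r<1$, we have $M(r)\le M(s)^{\nu}M(1)^{1-\nu}$ with $\nu=\log r/\log s$.

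**LEMMA EC.1.** *For the map (2), $|t(\zeta)|\le\kappa/(2d)$ whenever $|\zeta|\le1/Q$. Also,*

$$\zeta_*\le e^{-\alpha\beta/2},\qquad \frac{\zeta_*}{1-\zeta_*}\le\frac{2}{\alpha\beta}.$$

*Let $\psi$ be holomorphic near $\mathbb D[-\alpha,\tau+\beta]$, with $|\psi|\le B$ on this disk. Suppose $|\psi(t)|\le B\mathcal E$ at those points of the disk with $|t|\le\kappa/(2d)$, where $\mathcal E\le1$. Then*

$$|\psi(\tau)|\le B\,\mathcal E^{\alpha\beta/(2\log Q)}.$$

*Proof.* For $|\zeta|\le1/2$, the denominator of $t(\zeta)$ has modulus at least $(\tau+\beta+\alpha)/2$. Hence $|t(\zeta)|\le4|\zeta|$, which gives the first claim.

Since $\tau(\tau+\alpha+\beta)\le3$ and $\alpha\beta\le1$, we have $1/\zeta_*\ge1+2\alpha\beta/3\ge e^{\alpha\beta/2}$. This gives both bounds on $\zeta_*$.

Finally, apply the three-circles theorem to $\psi(t(\zeta))$ with $s=1/Q$ and $r=\zeta_*$. The exponent is $\nu\ge\alpha\beta/(2\log Q)$. If instead $\zeta_*<1/Q$, then $|\psi(\tau)|\le B\mathcal E$ directly, which is stronger. ∎

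## EC.2 Proofs

In the two-price setting, $u$ denotes the fraction of low prices in $x$. If $x$ and $x'$ differ in a fraction $h$ of their coordinates, then $h\le\sqrt h=2\|x-x'\|_2/\sqrt d$.

### Proof of Proposition 1

Under (S),

$$\sum_{j\in J}D_j(x'_J,x_{-J})\le\sum_{j\in J}D_j(x)+\varepsilon\sqrt{|J|/d}.$$

Take expectations and apply Jensen's inequality.

Under (E), put $V=(x'_J,x_{-J})$. The event $j\in J$ is independent of $V_{-j}$, so

$$\mathbb E\sum_{j\in J}D_j(V)=\eta\sum_{j\in[d]}\mathbb E D_j(x'_j,V_{-j})\le\eta\Lambda\sum_{j\in[d]}\mathbb E D_j(V)\le\eta\Lambda .$$

For mixed logit, condition on the weights and draw independent standard exponentials $E_0,\dots,E_d$. Give the offer $(j,a)$ the time $E_j/w_j(a)$ and the outside option the time $E_0$. Rank by increasing time, with ties going to lower levels. This generates the logit probabilities.

Given $E_0$, products enter $\mathcal C$ independently, and product $j$ does so with probability at most $E_0\max_a w_j(a)$. Thus $\mathbb E(1+1/W)^{|\mathcal C|}\le\mathbb E e^{E_0/2}=2$. ∎

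### Proof of Proposition 2

(a) Each customer considers one uniformly random product. She always accepts its low price, and accepts its high price with probability $1/4$. Conditions (S), (E) and (C) hold with $\varepsilon=3/2$, $\Lambda=4$ and $W=1$. Revenue is $(1+u)/4$.

By Hoeffding's inequality, with the stated probability every logged decision has $|u-1/2|\le1/24$. Its total purchase probability is then within $1/32$ of $5/8$. So the weighted-SAA revenue of the all-high decision is at least $5/8-1/32$.

Every product has share at least $1/(4d)$ in every record. Hence a decision with low fraction $u$ has weighted-SAA revenue at most $5/8+1/32-u/8$. A maximizer therefore has $u\le1/2$, and its regret is at least $1/8$.

(b) Let $D^\pm_j(x)=F_\pm(u)/d$ for $j\in[d]$, where

$$F_\pm(u)=\frac{1\pm2(u-3/4)^+}{4-2u}.$$

These functions take values in $[1/4,3/4]$ and are $2$-Lipschitz, which gives (S) and (E). The revenues are $1/4\pm(u-3/4)^+/2$, so the two regrets of any decision sum to $1/8$. The models agree unless $u>3/4$, which has probability at most $e^{-d/8}$ in each record. Apply the two-point bound. ∎

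### Proof of Proposition 3

A conditional probability given some of the other coordinates is an average of conditional probabilities given all of them. The chain rule and Assumption 2 therefore give, for every $J$,

$$\mathbb P(X_J=x_J\mid X_{-J})\ge\kappa^{|J|},\qquad \mathbb P(X_j>x_j\text{ for all }j\in J)\le(1-\mu)^{|J|}.\tag{EC.1}$$

The identity for $\varphi_f$ follows by conditioning the $J$-th term on $X_{-J}$. For $|t|\le\kappa/(2d)$, the binomial theorem gives

$$|\Psi_x(t;X)|\le(|1-t|+|t|/\kappa)^d\le(1+1/d)^d\le3 .\qquad∎$$

### Proof of Proposition 4

Fix a customer type and a logged decision $X$. Scan the ranking from the top, keeping only the outside option and the offers $(j,x_j)$ and $(j,X_j)$. Stop at the first entry that is one of the following:

- the outside option;
- an offer of a product with $x_j=X_j$;
- the second offer of a product already met.

Call this entry *final*. In any blend, it is available whenever all earlier entries are unavailable.

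The earlier entries belong to distinct products. Each is either a *target* entry $(j,x_j)$ or a *logged* entry $(j,X_j)$. In the $t$-blend they are available independently, with probabilities $t$ and $1-t$ respectively.

Suppose entry $i$ is preceded by $n$ logged entries and $b$ target entries. It is chosen with probability

$$\omega_i(t)=t^n(1-t)^b\times\begin{cases}t&\text{if it is a target entry},\\ 1-t&\text{if it is a logged entry},\\ 1&\text{if it is final}.\end{cases}$$

Let $y(i)$ be the outcome associated with entry $i$. Then

$$\sum_i\omega_i(t)=1,\qquad\varphi_f(t)=\mathbb E\sum_i c_{y(i)}\,\omega_i(t),$$

where the expectation is over $X$ and an independent type. These are polynomial identities valid on $[0,1]$, so they hold on $\mathbb C$.

(a) On the given disk, $|t|\le1-\eta$ and $\eta\le|1-t|\le1+\mu/2$. Let $i^*$ be the first entry that is a target entry or final. Then $\omega_{i^*}(1)=1$, so

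$$|\varphi_f(t)-\varphi_f(1)|=\Big|\mathbb E\sum_{i\ne i^*}(c_{y(i)}-c_{y(i^*)})\,\omega_i(t)\Big|\le\mathbb E\sum_{i\ne i^*}|\omega_i(t)| .$$

*Entries before $i^*$.* These are all logged entries. If there are $n_0$ of them, they contribute at most

$$|1-t|\sum_{n<n_0}(1-\eta)^n=\frac{|1-t|}{\eta}\big(1-(1-\eta)^{n_0}\big).$$

The last factor is the probability that one of these entries is chosen in the $(1-\eta)$-blend. That blend is $(X_J,x_{-J})$, with $J$ as in Definition 1, and such a choice is a purchase in $J$. For each $X$, the average of this factor over types is therefore at most $\lambda_D(\eta)$.

*Entries after $i^*$.* Group them by the number $b\ge1$ of preceding target entries. Each group is a run of logged entries followed by one target or final entry. It contributes at most

$$|1-t|^{b+1}\sum_{n\ge0}|t|^n+|1-t|^b\le\frac{2|1-t|^{b+1}}{\eta}.$$

Order the products as $j_1,j_2,\dots$ by the rank of their offers $(j,x_j)$. This order depends on the type and on $x$, but not on $X$. Every offer $(j,x_j)$ above the final entry is a target entry. So group $b$ exists only if $j_1,\dots,j_b$ all give target entries.

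A target entry $(j,x_j)$ precedes $(j,X_j)$, which forces $X_j>x_j$. By (EC.1), group $b$ exists with probability at most $(1-\mu)^b$. Since $(1-\mu)|1-t|\le1-\mu/2$, the expected total over all groups is at most

$$\frac{2|1-t|^2}{\eta}\sum_{b\ge1}(1-\mu/2)^{b-1}=\frac{4|1-t|^2}{\mu\eta}.$$

Adding the two contributions and using $|1-t|\ge\eta$ proves (a).

(b) Put $\rho=1/(3W)$. On the given disk, $|t|\le1+\rho$ and $|1-t|\le1+\rho$. At most $n=|\mathcal C|$ entries precede the final one, and each $\omega_i$ has at most $n$ factors. Since $\rho(n+1)\le(1+\rho)^n$ and $(1+\rho)^2\le1+1/W$,

$$\sum_i|\omega_i(t)|\le(n+1)(1+\rho)^n\le3W(1+1/W)^n .$$

Take expectations and apply (C). ∎

### Proof of Theorem 1

Fix $x\in\mathcal X$ and $c\in[0,1]^{d+1}$. Let $f=\sum_y c_y(D_y-\hat D_y)$ and $\varphi=\varphi_f$. Since $|f(X)|\le\mathrm{TV}(D(X),\hat D(X))$, Proposition 3 gives

$$|\varphi(t)|\le3\mathcal E\qquad\text{for }|t|\le\kappa/(2d).\tag{EC.2}$$

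Total variation is a maximum over $c$. It therefore suffices to bound $|\varphi(1)|$ in (a) and (b), and $|\varphi(1-2\eta)|$ in (c).

(b) Proposition 4(b), applied to both models, gives $|\varphi|\le12W$ on the large disk. Apply Lemma EC.1 with $\alpha=\beta=1/(3W)$, $\tau=1$ and $B=12W$.

(a) Put $\gamma=\lambda+4\eta/\mu$ and $B=|\varphi(1)|+2\gamma$. On $\mathbb D[-\mu/2,1-\eta]$, Proposition 4(a) gives

$$|\varphi(t)-\varphi(1)|\le2\gamma\,|1-t|^2/\eta^2.\tag{EC.3}$$

Define $\psi(t)=\eta^2\varphi(t)/(1-t)^2$. It is holomorphic near this disk. Because $|1-t|\ge\eta$, it satisfies $|\psi|\le B$ there.

For $|t|\le\kappa/(2d)$ we have $|1-t|\ge1/2$. Then (EC.2) gives $|\psi(t)|\le12\eta^2\mathcal E\le B\mathcal E$, since $\eta\le1/4$ and $B\ge8\eta$. Lemma EC.1 with $(\alpha,\beta,\tau)=(\mu/2,\eta,1-2\eta)$ now yields

$$|\varphi(1-2\eta)|=4|\psi(1-2\eta)|\le4B\,\mathcal E^{\mu\eta/(4\log Q)}.\tag{EC.4}$$

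If $Q^{9/(\mu\eta)}\mathcal E\ge1$, the claim is trivial. Otherwise the power of $\mathcal E$ in (EC.4) is at most $e^{-9/4}<1/8$. Combining (EC.4) with (EC.3) at $t=1-2\eta$ gives

$$|\varphi(1)|\le8\gamma+\tfrac12\big(|\varphi(1)|+2\gamma\big).$$

Hence $|\varphi(1)|\le18\gamma$.

(c) Every RUM has leakage at most $1$. Taking $\lambda=1$ gives $\gamma\le2$ and $B\le5$ in (EC.4). ∎

### Proof of Theorem 2

*Step 1: prediction error.* Let $y_\theta(x,z)$ be the choice of a customer with coefficients $\theta$. If $F\in\mathcal F$ has mixing distribution $\nu$, then

$$\|e_y-F(x,z)\|_2^2=\iint\big\langle e_y-e_{y_\theta(x,z)},\,e_y-e_{y_{\theta'}(x,z)}\big\rangle\,\nu(d\theta)\,\nu(d\theta').$$

The integrand lies in $[0,2]$. The largest gap between empirical and expected squared loss over $\mathcal F$ is thus at most the corresponding gap over pairs $(\theta,\theta')$.

On $N$ records, the choices are determined by the signs of at most $n=N(d+1)^2$ linear forms in $\theta$. These forms have at most $(2n+1)^{dmp}$ sign vectors. Symmetrization and Massart's finite-class lemma bound the expected gap by $C\sqrt{dmp\log(Nd)/N}$.

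The truth lies in $\mathcal F$, and the excess squared loss of $\hat D$ equals its mean squared distance from $D$. Also $\mathrm{TV}\le\frac12\sqrt{d+1}\,\|\cdot\|_2$. Writing $\mathcal E(z)$ for the error of Theorem 1 in context $z$, we obtain

$$\bar{\mathcal E}:=\mathbb E\,\mathcal E(Z)\le C\Big(\frac{d^3mp\log(Nd)}{N}\Big)^{1/4},\tag{EC.5}$$

where the expectation includes the log.

*Step 2: regret.* In each context, the regret is at most $2\max_x\mathrm{TV}(D(x,z),\hat D(x,z))$.

Under (S), take $\eta=c_0\mu\delta^2/\varepsilon^2$. Under (E), take $\eta=c_0\mu\delta/\Lambda$. For a small absolute constant $c_0$, Proposition 1 gives $36(\lambda+4\eta/\mu)\le\delta/2$. Theorem 1(a) then gives

$$\mathbb E\,\mathrm{Reg}(\hat\pi)\le\delta/2+2Q^{9K/c_0}\,\bar{\mathcal E}.$$

Under (C), Theorem 1(b) and Jensen's inequality give

$$\mathbb E\,\mathrm{Reg}(\hat\pi)\le24W\,\bar{\mathcal E}^{1/(18W^2\log Q)}.$$

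In all three cases the regret is at most $\delta$ once $\bar{\mathcal E}\le Q^{-C'K}$. Since $m\le1/\kappa$ and $K\ge1$, (EC.5) gives this for $N\ge p\log(2p)Q^{CK}$ with $C$ large enough. ∎

### Proof of Theorem 3

Fix $z$ and $x$. Let $\varphi$ be the blending polynomial of $\sum_y l(x,y,z)D_y(\cdot,z)$, so that $\varphi(1)=g(x,z)$. By Proposition 3, the conditional mean of $w^i(x)\,l(x,Y^i,z)$ given $Z^i=z$ is the degree-$k$ Taylor polynomial of $\varphi(t(\zeta))$, evaluated at $\zeta_*$.

By Proposition 4, $|\varphi(t(\zeta))|\le B$ on the unit disk. In case (a) we may take $B=5/\eta^2$, because leakage is at most $1$ and $|1-t|\le3/2$. In case (b) we take $B=6W$.

Cauchy's estimate bounds every Taylor coefficient by $B$. By Lemma EC.1, the truncation differs from $\varphi(\tau)$ by at most

$$B\sum_{n>k}\zeta_*^n\le\frac{2B}{\alpha\beta}\,e^{-\alpha\beta k/2}.$$

In case (a), Proposition 4(a) also gives $|\varphi(\tau)-\varphi(1)|\le4(\lambda+4\eta/\mu)$. In case (b), $\tau=1$. So the estimated loss of every policy has bias at most $b_k$.

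On $|\zeta|=1/Q$ we have $|\Psi_x(t(\zeta);X)|\le3$. Cauchy's estimate gives $|w^i(x)|\le3\sum_{n\le k}Q^n\le4Q^k$. By Hoeffding's maximal inequality, the expected largest deviation over $\Pi$ is at most $4Q^k\sqrt{2\log(2|\Pi|)/N}$. The excess loss of the empirical minimizer is at most twice the sum of the bias and this deviation. ∎

### Proof of Theorem 4

*A polynomial that is flat at $1/2$.* Let $M=10k$, and let $T$ be the Taylor polynomial of $v^M$ at $1/2$ of degree $k-1$. The absolute values of the coefficients of $T$, in powers of $v$, sum to at most

$$\sum_{r<k}\binom Mr2^{-(M-r)}(3/2)^r\le2^{-M}(3eM/k)^k\le0.08 .$$

Put $q(v)=v\,(v^M-T(v))=\sum_{n=1}^{M+1}q_nv^n$. Then $\sum_n|q_n|\le1.08$, $q(0)=0$ and $q(1)\ge0.92$. Taylor's theorem gives, on $[0,1]$,

$$|q(v)|\le\binom Mk|v-1/2|^k\le(10e\,|v-1/2|)^k .$$

*The two models.* A customer of *length* $n$ draws $n$ products independently and uniformly. She buys the first one with a low price. If none has a low price, a *loyal* customer buys her first draw and a disloyal customer leaves. Both behaviors are rankings.

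Both models give mass $9\delta|q_n|$ to length $n$. In model $+$ these customers are loyal exactly when $q_n>0$. In model $-$ they are loyal exactly when $q_n<0$. The remaining mass, which is at least $1/2$, has length one and is loyal with probability $1/2$.

*Conditions (S) and (E).* If a fraction $h$ of prices changes, a customer's list contains a changed product with probability at most

$$h+9.72\,\delta\min(1,11kh)\le(1+33\delta\sqrt k)\sqrt h .$$

This gives (S). For every $x$ and $j\in[d]$ we have $1/(4d)\le D_j(x)\le(1+107\delta k)/d$, which gives (E).

*Regret.* Let $v$ be the fraction of high prices. A customer of length $n$ pays $(1+v^n)/2$ on average if loyal and $(1-v^n)/2$ otherwise. The two revenues are therefore $(1\pm9\delta q(v))/2$. Comparing with $v=1$ in model $+$ and $v=0$ in model $-$, the two regrets of any decision sum to at least $9\delta q(1)/2\ge4.14\delta$.

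*Indistinguishability.* Purchases at a low price have the same probabilities in both models. Purchases at a high price are uniform over the high-priced products. So the two outcome distributions are at distance $9\delta|q(v)|\le|q(v)|$.

By Khintchine's inequality, the laws of one record differ by at most

$$(10e)^k\big(k/(4d)\big)^{k/2}\le(185k/d)^{k/2}.$$

The laws of the log thus differ by at most $1/2$. The two-point bound gives expected regret at least $4.14\delta/4>\delta$. ∎

### Proof of Theorem 5

*The models.* Encode a decision by $s\in\{\pm1\}^d$, with $s_j=1$ for a low price. Draw independent uniform signs $\sigma_1,\dots,\sigma_{d/2}$ and set $\sigma_{j+d/2}=-\sigma_j$. Put $\Delta=\langle\sigma,s\rangle/d$.

In model $\sigma$, half of the customers draw a list $(j_1,\dots,j_k)\in[d]^k$ with probability $d^{-k}(1+\prod_i\sigma_{j_i})$. Each position $i$ adds to product $j_i$ a logit weight of $1/k$ at the low price and $1/(4k)$ at the high price. The other half give every product the weight $\vartheta/d$ at both prices, where $\vartheta\le1$ is chosen below. Total weight is at most $1$, so (C) holds with $W=2$. The *null* model is the same, except that lists are uniform.

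*Revenue under the null model.* A list with $n$ low-priced positions yields revenue $r(n/k)$, where

$$r(u)=\frac{1+u}{5+3u}=\frac13-\frac{2}{3(5+3u)} .$$

This function is concave, with $0\le r'\le2/25$. Averaging over uniform lists gives its Bernstein polynomial $\bar r(u)$, which has the same two properties. Choose $\vartheta$ so that $\vartheta/(1+\vartheta)=2\bar r'(1/2)$. The null revenue is

$$R_0=\tfrac12\bar r(u)+\bar r'(1/2)\,(1-u/2).$$

It is concave in $u$ and is maximized at $u=1/2$.

*Effect of the hidden signs.* Let $G:\{\pm1\}^n\to\mathbb R$, and let $\hat G$ be the coefficient of the full product in its multilinear expansion. Since $\sum_j\sigma_j=0$, for independent uniform indices we have

$$\mathbb E\Big[G(s_{j_1},\dots,s_{j_n})\prod_{i=1}^n\sigma_{j_i}\Big]=\hat G\,\Delta^n .\tag{EC.6}$$

Hence the revenue in model $\sigma$ is $R_0+\frac12\Gamma\Delta^k$, where

$$\Gamma=2^{-k}\sum_{n=0}^k(-1)^{k-n}\binom kn r(n/k)=(2k)^{-k}r^{(k)}(\xi)$$

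for some $\xi\in[0,1]$, by the mean value theorem for finite differences. As $k$ is odd, $r^{(k)}\ge\frac23\,k!\,3^k8^{-k-1}$. Using $k!\ge(k/e)^k$ gives $\Gamma\ge15^{-k}/12$.

The decision $s=\sigma$ has $u=1/2$ and $\Delta=1$. Every decision with $\Delta\le1/2$ therefore has regret at least $\frac12\Gamma(1-2^{-k})\ge7\Gamma/16$.

*Indistinguishability.* Each list position is chosen with probability at most $1/k$. Condition on position $i$ holding product $j$, apply (EC.6) to the other $k-1$ positions, and sum over $i$. This shows that $D_j$ differs from its null value by at most $|\Delta|^{k-1}/d$. The outcome distributions thus differ by at most $|\Delta|^{k-1}$ in total variation.

For fixed $s$, $\Delta$ is a sum of independent signs whose squared coefficients total at most $2/d$. So

$$\mathbb E|\Delta|^{k-1}\le(2k/d)^{(k-1)/2},\qquad\mathbb P(\Delta>1/2)\le e^{-d/16}\le1/4 .$$

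Run the method on the null model. Its queries and output are independent of $\sigma$. Couple this run with the run on model $\sigma$, using a maximal coupling for each customer until the first disagreement. The runs disagree with probability at most $N(2k/d)^{(k-1)/2}\le1/4$.

With probability at least $1/2$, the output under model $\sigma$ therefore has $\Delta\le1/2$. The expected regret, averaged over $\sigma$, is at least $7\Gamma/32>15^{-k}/55$. Some $\sigma$ attains at least this average. ∎
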